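\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The price of time-universality in data compression and prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We are given $m\ge2$ black-box predictors over a fixed finite alphabet and a file of $n\ge m$ letters. Coding the file with one predictor takes $n$ calls to it. The mixture of all of them is within $\log_2 m$ bits of the best, but takes $mn$ calls. We determine, up to constant factors, how much must be lost against the best predictor when only $(1+\delta)n$ calls are allowed, for every $\delta$ below a small absolute constant. Only calls are counted as time, $n$ is known, and methods may use a random seed, which the encoder shares with the decoder. The redundancy is averaged over the seed and maximized over all files and predictors.

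For data compression the optimal redundancy has order $\min\{\sqrt{mn},\,m/\delta^2\}$. Hence an arbitrarily small fixed fraction of extra time keeps it bounded as the file grows. For sequential prediction the order is $\min\{\sqrt{mn},\,m/\delta^2+(m/\delta)\ln(n/m)\}$, which is unbounded. So the usual equivalence of compression and prediction fails under a time limit.
\end{abstract}

\section{Introduction and preliminaries}

\subsection{The problem and the results}

Suppose that several probabilistic models are available for compressing a file, and that running any one of them takes time $T$. Ryabko \cite{R18} asked whether one can do as well as the best model in time $(1+\delta)T$, and called such methods time-universal. His methods compare the models on an initial part of the file and apply the winner to the whole. They attain the best limiting number of bits per letter, provided that each model has such a limit on the given sequence.

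This guarantee bounds the redundancy only by $o(n)$, and only for sequences whose beginning is typical of the rest. Without a time limit much more is true. The uniform mixture of $m$ models loses at most $\log_2 m$ bits on every file, and it serves both as a predictor and, through arithmetic coding, as a code \cite{CT}. The question is how much of this survives in time $(1+\delta)T$.

We answer it for models that are accessed by calls of unit cost, where a call returns one model's distribution of the next letter after a given word. For a fixed alphabet, $n\ge m\ge2$ and $0\le\delta\le\delta_0$, the optimal worst-case expected redundancies of randomized methods are
\[
R_{compr}\asymp\min\Big\{\sqrt{mn},\ \frac m{\delta^2}\Big\},\qquad
R_{pred}\asymp\min\Big\{\sqrt{mn},\ \frac m{\delta^2}+\frac m\delta\ln\frac nm\Big\}.
\]
Nothing is assumed about the origin of the file, and the models may give arbitrarily small probabilities, including zero.

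The formulas have three consequences. First, for fixed $m$ and $\delta>0$, a code can match the best model up to a number of bits that does not depend on $n$. Second, no sequential predictor can do so: it must lose order $\ln n$. Third, the first $m^{1/4}n^{3/4}$ extra calls improve the redundancy by at most a constant factor.

\subsection{Earlier work}

The closest results concern prediction with limited advice, where the losses are bounded and a whole number of experts is consulted at each step. For general bounded losses the regret grows as $\sqrt n$ \cite{SBCA}. Saad and Blanchard \cite{SB} treated bounded exp-concave losses. They obtained regret $O(m\ln m)$ with three experts per step and $O(m^2\ln m)$ with two, and showed that one expert per step can force regret $\Omega(\sqrt{mn})$. Time-universality lies between one and two experts per step, and the loss relevant to coding is unbounded, so these results do not cover it. The unboundedness is what produces the gap between our two formulas.

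We take from \cite{SB} the idea that the gain from averaging two sampled experts can pay for the variance of the loss estimates; see \cite{HZC} for other uses of such negative terms. A similar balance gives a $\delta^{-2}$ rate in the work of Russo et al.\ \cite{Russo}. There the losses are bounded, and on a $\delta$-fraction of the steps an oracle names the best of all actions in advance and then reveals all losses.

We also use mirror descent \cite{LS}, the bandit method of Audibert and Bubeck \cite{AB}, elimination with growing sample sizes \cite{EMM}, approximate membership testers \cite{Carter}, and the change-of-measure argument of Auer et al.\ \cite{ACFS}.

\section{Description of the problems and notation}

Let $A$ be an alphabet of $a\ge2$ letters. The constants in $O(\cdot)$ and $\asymp$ depend only on $a$. Lengths are measured in nats, so one bit counts as $\ln2$. A predictor $\pi$ assigns a distribution $\pi(\cdot|u)$ on $A$ to every word $u$. Given predictors $\pi_1,\dots,\pi_m$ and a file $x=x_1\dots x_n$, put
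\[
\ell_{t,i}=-\ln\pi_i(x_t|x_1\dots x_{t-1}).
\]
A method knows $n$, $m$ and $\delta$. It learns about the predictors only by \emph{calls}: the call $(i,u)$ returns $\pi_i(\cdot|u)$. It may use a random seed that is independent of the file and the predictors.

\begin{definition}
A \emph{$\delta$-limited predictor} announces a distribution $q_t$ on $A$ before it receives $x_t$, for $t=1,\dots,n$, and never makes more than $(1+\delta)n$ calls in total. Its loss is $L(x)=-\sum_t\ln q_t(x_t)$.

A \emph{$\delta$-limited code} is an encoder and a decoder with a common seed, neither of which ever makes more than $(1+\delta)n$ calls. For every seed and all predictors, the codewords of the files in $A^n$ form a prefix code and are decoded correctly. Here $L(x)$ is the length of the codeword.

The \emph{redundancy} of a method is
\[
\sup_{\pi_1,\dots,\pi_m}\ \max_{x\in A^n}\Big(\E L(x)-\min_i\sum_t\ell_{t,i}\Big),
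\]
where the expectation is over the seed, and files that have probability zero under every $\pi_i$ are ignored. Its infima over the two classes of methods are $R_{pred}$ and $R_{compr}$.
\end{definition}

Arithmetic coding gives $R_{compr}\le R_{pred}+2\ln2$.

\textbf{Comment 1.} As in \cite{R18}, auxiliary calculations are not counted. Ours consist of sampling, sorting, arithmetic and enumerative coding, and renormalizing a weight vector, all in exact arithmetic. Unit cost per call is appropriate for fixed models that can be evaluated at any position, such as trained models with a bounded context. It is not appropriate for an adaptive compressor that must process all earlier letters first.

\textbf{Comment 2.} Some randomness is necessary. Run a deterministic method with all predictors uniform. By the Kraft inequality some $x$ has $L(x)\ge n\ln a$, and on this $x$ some $\pi_j$ is called at most $(1+\delta)n/m$ times. At all other prefixes of $x$, change $\pi_j$ so that it is certain of the next letter. The run stays the same, so the redundancy is at least $(1-(1+\delta)/m)\,n\ln a$.

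\emph{Smoothing} a distribution $q$ by $\gamma\le1/2$ means replacing it with $(1-\gamma)q+\gamma/a$. This raises the loss of any letter by at most $2\gamma$, and makes it at most $\ln(a/\gamma)$. In the upper bounds we first smooth all predictors by $1/(2n)$, at a cost of at most one nat. So there we may assume that all $\ell_{t,i}$ are finite.

If two distributions have losses $z$ and $z'$ on a letter, their average has loss
\begin{equation}\label{mix}
\frac{z+z'}2-h(z-z'),\qquad\text{where }h(z)=\ln\cosh\frac z2 .
\end{equation}
Since $s/(1+s)\le\tanh s\le1$ for $s\ge0$,
\begin{equation}\label{h}
\frac{z^2}{8(1+|z|)}\le h(z)\le\frac{|z|}2 .
\end{equation}

\section{The basic method}

Our code and our predictor are built on one sequential method. It competes with every $\pi_j$ when the excess loss at a single letter is counted only up to a level $H\ge0$.

The method keeps a probability vector $w$, initially uniform. For a convex function $f$, put $d_f(v,w)=f(v)-f(w)-f'(w)(v-w)$. The \emph{mirror step} with rate $\eta$ and vector $y$ replaces $w$ by the probability vector $v$ that minimizes $\sum_i(\eta v_iy_i+d_f(v_i,w_i))$.

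Add the uniform predictor $\pi_0$ to the family. For $0<\varepsilon\le1$ put
\[
M=m+1,\qquad B=2H+2,\qquad \Lambda=B+\frac1\varepsilon,\qquad \eta=\frac{\varepsilon}{128\Lambda},
\]
and let $f$ be the negative Bose--Einstein entropy,
\[
f(w)=Mw\ln(Mw)-(1+Mw)\ln(1+Mw).
\]
Let $[z]$ be the point of the interval $[-B,B]$ nearest to $z$. At letter $t$, omitting the index $t$, define
\[
u_i=\frac{w_i+1/M}2,\qquad r_i=\frac{u_i}{w_i},\qquad
\alpha_{ij}=\min\{1,\ \varepsilon(r_i+r_j)\},
\]
\[
\beta_i=\min\{1,\ \varepsilon(1+\min\{\ell_i,B\})\},\qquad
P_{ij}=w_i\beta_iu_j+w_j\beta_ju_i .
\]
The method $\Phi(\varepsilon,H)$ treats each letter as follows.

\textbf{Step 1} Draw $I$ and $J$ independently from $w$. With probability $\alpha_{IJ}$, call $\pi_I$ and $\pi_J$ and announce their average. Otherwise call $\pi_I$ alone and announce its distribution.

\textbf{Step 2} Receive $x_t$. With probability $\beta_I$, draw $K$ from $u$ and call $\pi_K$ at the same position.

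\textbf{Step 3} If $K$ was drawn and $K\ne I$, put
\[
y_K=w_I[\ell_K-\ell_I]/P_{IK},\qquad y_I=w_K[\ell_I-\ell_K]/P_{IK}.
\]
All other coordinates of $y$ are zero. Make the mirror step.

Thus a predictor of very small weight is used only together with a partner, and a large loss makes a comparison more likely. All calls other than the call to $\pi_I$ are termed \emph{extra}.

To respect the time limit in every run, we work in stages $k=1,2,\dots$. Put
\[
b=3+4\ln a,\qquad \varepsilon_k=\frac{\delta\,2^{-k}}{16b},\qquad
D(\varepsilon)=\frac{256M}{\varepsilon}\Big(B+\frac1\varepsilon\Big).
\]
If $D(\varepsilon_k)>n\ln a$, stage $k$ announces the uniform distribution up to the end of the file. Otherwise it runs a fresh copy of $\Phi(\varepsilon_k,H)$, and ends after the first letter at which its number of extra calls exceeds $\delta n2^{-k-1}$. Denote the whole method by $\Phi^\delta_H$.

\textbf{Claim 1.} For $0<\delta\le1$ and $H\ge0$, the method $\Phi^\delta_H$ is a $\delta$-limited predictor. For every file and every $j$,
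\[
\E\sum_{t=1}^n\min\{-\ln q_t(x_t)-\ell_{t,j},\ H\}
\le O\Big(\frac m\delta\Big(H+\frac1\delta\Big)\Big).
\]

The claim is proved in Appendix 1.

\section{The optimal time-universal predictor}

Put $\gamma=m/(2n)$ and $H=\ln(a/\gamma)$. Our first predictor runs $\Phi^\delta_H$ and smooths its output by $\gamma$.

The second predictor is for very small $\delta$ and makes exactly $n$ calls. It smooths $\pi_1,\dots,\pi_m$ by $\gamma$ and keeps weights $w$ on them, with $f(w)=-2\sqrt w$ and $\eta=1/\sqrt n$.

\textbf{Step 1} Draw $I$ from $w$ and call $\pi_I$. Put $\theta=\eta/\sqrt{w_I}$, and put $\ell(c)=-\ln\pi_I(c|x_1\dots x_{t-1})$ for $c\in A$.

\textbf{Step 2} Announce $q_t(c)=Z^{-1}\exp\big(-\ell(c)+\min\{\ell(c),\theta\ell(c)^2\}\big)$, where $Z$ is the normalizing factor.

\textbf{Step 3} Make the mirror step with $y_I=\ell(x_t)/w_I$ and all other coordinates zero.

Steps 1 and 3 form a standard bandit method \cite{AB,LS}. Step 2 cancels the contribution of large losses to its variance.

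\begin{theorem}
There is an absolute constant $\delta_0>0$ such that, for all $n\ge m\ge2$ and $0\le\delta\le\delta_0$,
\[
R_{pred}\asymp\min\Big\{\sqrt{mn},\ \frac m{\delta^2}+\frac m\delta\ln\frac nm\Big\}.
\]
The upper bound holds for all $0\le\delta\le1$.
\end{theorem}

For $\delta=0$ the minimum is read as $\sqrt{mn}$. The upper bound is proved in Appendix 1 and the lower bound in Appendix 2.

\section{The optimal time-universal code}

The term with $\ln n$ comes from rare positions at which the method is badly wrong while some $\pi_j$ is right. An encoder can find these positions afterwards, but naming one of them also costs about $\ln n$. The remedy is to name a random set of density about $\delta$ that contains them all. This costs only about $\ln(1/\delta)$ per bad position, and the decoder has time to call $\pi_j$ on the whole set. The difficulty is to find a suitable $j$ within the time limit.

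For $0<\delta\le1$ put
\[
\gamma=\frac\delta{32},\qquad \nu=\ln\frac{36}\gamma,\qquad H=2\nu+2+\ln a,\qquad
g(z)=\ln\frac{1+e^z}2=\frac z2+h(z).
\]
If $\gamma n<m$, the code $\Psi^\delta$ stores the file uncompressed. Otherwise it works as follows, with independent randomness in different steps.

\textbf{Step 1 (first pass)} Run $\Phi^{\delta/2}_{H+3}$ on $x$ to obtain $q_1,\dots,q_n$.

\textbf{Step 2 (calibration)} Find the largest integer $N\in[0,n/2]$ such that at least $N$ positions have $q_t(x_t)\le N/(e^3an)$. Let $p_t$ be $q_t$ smoothed by $N/n$, and put
\[
\lambda_t=-\ln p_t(x_t),\qquad z_{t,j}=\lambda_t-\ell_{t,j}.
\]
Define, without calculating them, the numbers
\[
(g_{t,j},\,v_{t,j})=\begin{cases}
(z_{t,j}-\nu,\ 1)&\text{if }z_{t,j}>H,\\[2pt]
\big(\gamma g(z_{t,j}),\ \gamma\min\{z_{t,j}^2,1\}/16\big)&\text{otherwise,}
\end{cases}
\]
and their sums $\Gamma_j=\sum_tg_{t,j}$ and $V_j=\sum_tv_{t,j}$. The number $\Gamma_j$ measures the gain from a repair by $\pi_j$, and $V_j$ controls the variance of its estimates.

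\textbf{Step 3 (tournament)} In rounds $i=1,\dots,\lceil\log_2m\rceil$, divide the remaining predictors into pairs; an unpaired one passes to the next round. Put $\theta_i=(3/4)^i$ and $\theta=(\theta_{i-1}+\theta_i)/2$. For each paired $j$, draw $b_i=\lfloor(3/2)^i\gamma n/m\rfloor$ independent positions from the distribution $\mu_t\propto1+\lambda_t^2$. Call $\pi_j$ at these positions and average the values $(g_{t,j}-\theta v_{t,j})/\mu_t$. In each pair the larger average wins. Let $W$ be the final winner.

\textbf{Step 4 (covering the bad positions)} Call $\pi_W$ wherever $\lambda_t>H$, and so find $E=\{t:z_{t,W}>H\}$. Put $k=|E|$ and $r=\lfloor\gamma(n-k)+U\rfloor$, where $U$ is uniform on $[0,1)$. Arrange the $n$ positions in a uniformly random order. Both $U$ and the order come from the seed.

If $k>0$, cut this order into cells of $\lfloor r/k\rfloor+1$ positions, the last possibly shorter, and mark the cells that meet $E$. The marked cells contain at most $k+r$ positions. Complete their union to a set $S$ of exactly $k+r$ positions by adding the earliest remaining positions in the random order.

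\textbf{Step 5 (output)} Write $N$ and $k$ in unary, $W$ in binary, and the index of the set of marked cells among all sets of at most $k$ cells. Then write the arithmetic code of $x$, using the average of $p_t$ and $\pi_W$ for $t\in S$, and $p_t$ for $t\notin S$.

The decoder recovers $N$, $W$ and $S$ from the header and the seed. It then decodes letter by letter, repeating Step 1 as it goes.

\begin{theorem}
There is an absolute constant $\delta_0>0$ such that, for all $n\ge m\ge2$ and $0\le\delta\le\delta_0$,
\[
R_{compr}\asymp\min\Big\{\sqrt{mn},\ \frac m{\delta^2}\Big\}.
\]
For every $0<\delta\le1$, the code $\Psi^\delta$ is $\delta$-limited and has redundancy $O(m/\delta^2)$. The lower bound holds even if the decoder may make any number of calls.
\end{theorem}

Again, Appendix 1 proves the upper bound and Appendix 2 the lower bound.

\textbf{Comment 3.} For an infinite family $\pi_1,\pi_2,\dots$, use the first $m(n)$ predictors, where $m(n)\to\infty$ and $\delta(n)\to0$ slowly. The code then makes $(1+o(1))n$ calls. For each fixed $j$ and all large $n$, its expected excess over $\pi_j$ is $O(m(n)/\delta(n)^2)$ on every file. This bound can be made to grow as slowly as we please.

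\section{Conclusion}

When models are accessed by calls of unit cost and a common seed is available, time-universal compression needs no stability of the sequence, and its expected redundancy is bounded in $n$. Sequential prediction has an additional logarithmic price.

Several questions remain. We have not determined the dependence on the alphabet size, the optimal order for $\delta>\delta_0$, or the best guarantees that hold with high probability. We also do not know whether bounded redundancy is possible when only the encoder is randomized.

\section*{Appendix 1: Upper bounds}

\subsection*{The mirror step}

Both of our functions $f$ have $f'(0+)=-\infty$ and a positive decreasing $f''$. In particular, the weights stay positive. The standard mirror descent inequality \cite[Ch.~28]{LS} states that, for any vectors $y_1,\dots,y_\tau$ and any $j$,
\begin{equation}\label{md}
\sum_{t\le\tau}\big(\langle w_t,y_t\rangle-y_{t,j}\big)
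\le\frac{\Omega_f}\eta+\sum_{t\le\tau}\sum_is(w_{t,i},y_{t,i}),
\qquad s(w,y)=\sup_{v\ge0}\Big((w-v)y-\frac{d_f(v,w)}\eta\Big).
\end{equation}
Here $\Omega_f$ is the value of $\sum_if(w_i)$ at a vertex of the simplex minus its value at the uniform vector.

If $y\ge0$, the supremum is attained at some $v\le w$. If $y<0$ and $\eta|y|\le wf''(2w)$, then $\eta|y|\le f'(2w)-f'(w)$, so it is attained in $[w,2w]$. Taylor's formula now gives
\begin{align}
s(w,y)&\le\min\Big\{wy,\ \frac{\eta y^2}{2f''(w)}\Big\}&&\text{if }y\ge0,\label{s1}\\
s(w,y)&\le\frac{\eta y^2}{2f''(2w)}&&\text{if }\eta|y|\le wf''(2w).\label{s2}
\end{align}

\subsection*{Proof of Claim 1}

Fix the file and the predictors, and consider $\Phi(\varepsilon,H)$. Let $\E_t$ be the expectation given everything before letter $t$, and put
\[
G_t=\sum_{i,j}w_iw_j\alpha_{ij}\,h([\ell_i-\ell_j]).
\]

\emph{The estimates.} For $i\ne j$, the event $\{I,K\}=\{i,j\}$ has probability $P_{ij}$. Hence $-\E_ty_j=\sum_iw_i[\ell_i-\ell_j]$. Also, $\langle w,y\rangle=0$ always.

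Fix $i\ne j$, and put $\Delta=|[\ell_i-\ell_j]|$ and
\[
\rho_{ij}=\frac{w_iu_j}{P_{ij}}=\frac{r_j}{\beta_ir_j+\beta_jr_i}.
\]
We bound $(1+\Delta)\rho_{ij}$ in two ways. Since $\beta_i\ge\varepsilon$, it is at most $(1+B)/\varepsilon\le\Lambda/\varepsilon$. Since losses are nonnegative, $\max\{\beta_i,\beta_j\}\ge\min\{1,\varepsilon(1+\Delta)\}$. As $r_i,r_j\ge1/2$, it is therefore also at most $2r_j\max\{1+B,1/\varepsilon\}\le2\Lambda r_j$. Together these give
\begin{equation}\label{key}
(1+\Delta)\rho_{ij}\le2\Lambda\alpha_{ij}/\varepsilon .
\end{equation}

We have $f''(w)=1/(w(w+1/M))$, so $f''(2w_j)\ge1/(8w_ju_j)$. By (\ref{key}), $\eta u_j|y_j|\le1/64$, so (\ref{s2}) applies. Using (\ref{h}) and (\ref{key}),
\[
\E_t\sum_js(w_j,y_j)\le4\eta\sum_{i\ne j}w_iw_j\rho_{ij}[\ell_i-\ell_j]^2
\le\frac{64\eta\Lambda}\varepsilon\,G_t=\frac{G_t}2 .
\]
Since $f\le0$ and $f(1/M)=-2\ln2$, we have $\Omega_f\le2M$. Thus (\ref{md}) gives, for every stopping time $\tau\le n$ and every $j\in\{0,\dots,m\}$,
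\begin{equation}\label{main}
\E\sum_{t\le\tau}\Big(\sum_iw_{t,i}[\ell_{t,i}-\ell_{t,j}]-\frac{G_t}2\Big)\le\frac{2M}\eta=D(\varepsilon).
\end{equation}

\emph{The gain from averaging.} Let $z\le z'$ be the excess losses of two predictors over $\pi_j$, and let $\bar z$ be the excess loss of their average. We claim that
\begin{equation}\label{clip}
\min\{\bar z,H\}\le\frac{[z]+[z']}2-\frac{h([z'-z])}2 .
\end{equation}
If $z'\le B$, then $[z]\ge z$ and $[z']\ge z'$, and (\ref{clip}) follows from (\ref{mix}). If $z'>B$, then by (\ref{h}) the right side is at least $[z]/2+B/4=([z]+1+H)/2$. For $z>B$ this exceeds $H$. For $z\le B$ it is at least $\min\{z+1,H\}$, which suffices because $\bar z\le z+\ln2$.

A predictor used alone satisfies $\min\{z,H\}\le[z]$. Since $\alpha_{ij}=\alpha_{ji}$, averaging over Step 1 shows that $\E_t\min\{-\ln q_t(x_t)-\ell_{t,j},H\}$ is at most the summand in (\ref{main}). So the expected sum of these minima up to $\tau$ is at most $D(\varepsilon)$.

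\emph{The number of calls.} Put $\bar\ell_t=\sum_iw_i\min\{\ell_i,B\}$. Since $\sum_iw_ir_i=1$, letter $t$ needs at most $\varepsilon(3+\bar\ell_t)$ extra calls on average. By (\ref{h}), $G_t\le\bar\ell_t$. Moreover, $[\ell_i-\ln a]\ge\min\{\ell_i,B\}-\ln a$. So (\ref{main}) with $j=0$ gives
\[
\E\sum_{t\le\tau}\bar\ell_t\le2\big(n\ln a+D(\varepsilon)\big).
\]
If $D(\varepsilon)\le n\ln a$, the expected number of extra calls is therefore at most $b\varepsilon n$.

\emph{The stages.} Condition on the history at the start of stage $k$. By Markov's inequality, another stage follows with probability at most $b\varepsilon_kn/(\delta n2^{-k-1})=1/8$. The expected contribution of stage $k$ to the sum in Claim 1 is at most $D(\varepsilon_k)\le4^{k-1}D(\varepsilon_1)$. This holds for a uniform stage too, as it contributes at most $n\ln a$. The total is at most $\sum_k8^{1-k}4^{k-1}D(\varepsilon_1)=2D(\varepsilon_1)$, which is the stated bound.

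A stage that makes calls has $256/\varepsilon_k\le n\ln a$, so $\delta n2^{-k-1}=8b\varepsilon_kn\ge2$. One letter needs at most two extra calls, so the stage makes at most $\delta n2^{-k}$ of them. Hence there are never more than $(1+\delta)n$ calls. \hfill$\square$

\subsection*{Proof of the upper bound in Theorem 1}

For the first predictor, let $q_t$ be the output of $\Phi^\delta_H$. After smoothing, the excess loss over $\pi_j$ at letter $t$ is at most $\min\{-\ln q_t(x_t)-\ell_{t,j},H\}+2\gamma$. Since $2\gamma n=m$ and $H=\ln(2an/m)$, Claim 1 gives redundancy $O(m/\delta^2+(m/\delta)\ln(n/m))$.

For the second predictor, $\Omega_f\le2\sqrt m$, $\E_ty_j=\ell_j$ and $\langle w,y\rangle=\ell_I$. By (\ref{s1}), $s(w_I,y_I)\le\min\{\ell_I,\theta\ell_I^2\}$. The loss at this letter is $\ell_I-\min\{\ell_I,\theta\ell_I^2\}+\ln Z$. Including the cost $m$ of smoothing, (\ref{md}) bounds the redundancy by
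\[
m+2\sqrt{mn}+\sum_t\E\ln Z_t .
\]
If $\theta\le1/(2H)$, then $\theta\ell(c)^2\le\ell(c)/2$, and $e^z\le1+ze^z$ gives
\[
Z\le1+\theta\sum_c\ell(c)^2e^{-\ell(c)/2}\le1+3a\theta .
\]
Otherwise $w_I<4H^2/n$, which has probability at most $4mH^2/n$, and we use $Z\le a$. Finally, $\E_t\theta=\eta\sum_i\sqrt{w_i}\le\sqrt{m/n}$. So $\sum_t\E\ln Z_t\le3a\sqrt{mn}+4mH^2\ln a=O(\sqrt{mn})$. \hfill$\square$

\subsection*{Proof of the upper bound in Theorem 2}

The bound $O(\sqrt{mn})$ follows from Theorem 1. If $\gamma n<m$, the uncompressed file has length $O(m/\delta)$. So assume that $\gamma n\ge m$. Let $j$ be a best predictor for $x$, and put
\[
X=\sum_t\min\{-\ln q_t(x_t)-\ell_{t,j},\ H+3\}.
\]
Since $H=O(1/\delta)$, Claim 1 gives $\E X\le O(m/\delta^2)$. From now on we condition on Step 1.

\emph{Calibration.} Step 2 raises each loss by at most $2N/n$, and lowers at least $N$ losses by at least $3$. Hence
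\begin{equation}\label{cal}
\sum_t\min\{z_{t,j},H\}\le X-N .
\end{equation}
Put $C_0=e^3a$. We claim that, for all $s>0$,
\begin{equation}\label{tail}
|\{t:p_t(x_t)\le s\}|\le8C_0sn .
\end{equation}
If the set is nonempty, then $s\ge N/(an)$, so $N'=\lceil2C_0sn\rceil$ exceeds $N$. Every $t$ in the set has $q_t(x_t)\le2s\le N'/(C_0n)$. If $N'\le n/2$, the maximality of $N$ allows at most $N'-1$ such positions. If $N'>n/2$, the right side of (\ref{tail}) is at least $n$, because $n\ge4$. This proves (\ref{tail}). By integration, and by the choice of $H$,
\begin{equation}\label{mom}
\sum_t(1+\lambda_t^2)=O(n),\qquad |\{t:\lambda_t>H\}|\le\gamma n .
\end{equation}

\emph{The number of calls.} At most $m2^{2-i}$ predictors take part in round $i$, so Step 3 makes at most $\sum_im2^{2-i}b_i\le12\gamma n$ calls. By (\ref{mom}), Step 4 makes at most $\gamma n$ calls, and $k\le\gamma n$. Step 5 makes $k+r\le3\gamma n$ calls. With Step 1, the encoder makes at most $(1+\delta)n$ calls. The decoder needs only those of Steps 1 and 5.

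\emph{The length for a given winner.} We have $r+1\ge\gamma n/2$. For $k>0$ a full cell has at least $(r+1)/k$ positions, so there are at most $3k/\gamma$ cells. The number of sets of at most $k$ cells is then at most $(9/\gamma)^k$. So the header has length at most
\[
N\ln2+k\ln(18/\gamma)+\ln m+O(1).
\]
Given $r$, the law of $S\setminus E$ is invariant under permutations of the positions outside $E$. Since $\E r=\gamma(n-k)$, each such position belongs to $S$ with probability exactly $\gamma$. At a position $t\in S$ the loss is $\lambda_t-g(z_{t,W})$. Using $g(z)\ge z-\ln2$ on $E$, we obtain
\begin{equation}\label{len}
\E\big(L(x)\mid W\big)\le\sum_t\lambda_t-\Gamma_W+N\ln2+\ln m+O(1).
\end{equation}

\emph{The tournament.} For every predictor $l$ and every $\theta\in[0,1]$,
\begin{equation}\label{sq}
(g_{t,l}-\theta v_{t,l})^2\le34(1+\lambda_t^2)\,v_{t,l}.
\end{equation}
To see this, write $z=z_{t,l}$ and note that $z\le\lambda_t$. If $z>H$, then $0\le g_{t,l}-\theta\le\lambda_t$. Otherwise we use $|g(z)|\le|z|$ and $-\ln2\le g(z)\le\lambda_t$. These give $g(z)^2\le(1+\lambda_t^2)\min\{z^2,1\}$, so $g_{t,l}^2\le16(1+\lambda_t^2)v_{t,l}$. As $v_{t,l}\le1$, (\ref{sq}) follows.

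The average computed for $l$ in round $i$ equals $\Gamma_l-\theta V_l+\xi_l$, where $\xi_l$ has mean zero. By (\ref{mom}) and (\ref{sq}), $\E\xi_l^2=O(nV_l/b_i)$. Put
\[
d_i=\frac{\theta_{i-1}-\theta_i}2=\frac{(3/4)^i}6,\qquad \zeta_l=\max\{|\xi_l|-d_iV_l,\ 0\}.
\]
If $V_l=0$, then $\zeta_l=0$. Otherwise $\zeta_l\le\xi_l^2/(4d_iV_l)$. So, given the earlier rounds,
\[
\E\zeta_l=O\Big(\frac n{d_ib_i}\Big)=O\Big(\frac m\gamma\Big(\frac89\Big)^i\Big).
\]
If $l$ plays $l'$ in round $i$, the winner $l''$ satisfies
\[
\Gamma_{l''}-\theta_iV_{l''}\ \ge\ \Gamma_l-\theta_{i-1}V_l-\zeta_l-\zeta_{l'}.
\]
For $l''=l$ this holds because $V_l\ge0$. For $l''=l'$ it follows from the comparison of the two averages, since $\theta=\theta_i+d_i=\theta_{i-1}-d_i$. An unpaired predictor loses nothing. Apply the inequality along the path from $j$ to the final, each time with $l$ the winner of the previous match. As $\theta_0=1$,
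\begin{equation}\label{sel}
\E\,\Gamma_W\ge\Gamma_j-V_j-O(m/\gamma).
\end{equation}

\emph{The total.} If $z_{t,j}\le H$, then $g_{t,j}-v_{t,j}\ge\gamma z_{t,j}/2$, because $h(z)\ge\min\{z^2,1\}/16$ by (\ref{h}). If $z_{t,j}>H$, then $z_{t,j}-g_{t,j}+v_{t,j}=\nu+1\le(1-\gamma/2)H$. With (\ref{cal}), this gives
\[
\sum_tz_{t,j}-\Gamma_j+V_j\le\Big(1-\frac\gamma2\Big)\sum_t\min\{z_{t,j},H\}\le\Big(1-\frac\gamma2\Big)X-N\ln2 .
\]
By (\ref{len}) and (\ref{sel}), the expected length exceeds $\sum_t\ell_{t,j}$ by at most $(1-\gamma/2)X+O(m/\delta)$. Averaging over Step 1 gives $O(m/\delta^2)$. \hfill$\square$

\section*{Appendix 2: Lower bounds}

Denote two letters of $A$ by $\pm1$. We choose the file uniformly from $\{\pm1\}^n$ and make the predictors random. The distribution that $\pi_i$ gives at position $t\le n$ is determined by a table entry $y_{t,i}$, whatever the preceding letters are. Calls beyond position $n$ return a fixed answer and are ignored.

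There are $m+1$ laws $P_0,\dots,P_m$. Under $P_j$ with $j\ge1$, the predictor $\pi_j$ is slightly better than the others. Put $R_j=\E_j(L(x)-\sum_t\ell_{t,j})$. It suffices to bound the average of $R_1,\dots,R_m$ from below for each fixed seed, so we assume that the method is deterministic.

We use two facts. First, the rows $t=1,\dots,n$, each taken with its letter $x_t$, are independent, and each call is a function of what the method has seen. So, given what it has seen, the law of a row is its law given its own revealed entries. Second, let $B_1,\dots,B_m$ be disjoint events determined by an observation whose laws satisfy $\sum_j\KL(P_0\|P_j)\le m/8$. Then Pinsker's and Jensen's inequalities give
\begin{equation}\label{pin}
\frac1m\sum_jP_j(B_j)\le\frac1m+\frac14\le\frac34 .
\end{equation}

\subsection*{Proof of the lower bound in Theorem 2}

We use only that $L(x)$ is computed from $x$ with at most $(1+\delta)n$ calls, and that $\sum_xe^{-L(x)}\le1$ for all predictors. So the bound applies to codes with an unrestricted decoder, and also to $\delta$-limited predictors.

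\emph{The construction.} Let $0<\kappa\le d^2\le1$ and $\sigma^2=1+d^2$. Under $P_j$ put
\[
z_t=x_t+\xi_t,\qquad y_{t,i}=z_t+d\,\xi_{t,i}+\kappa x_t\mathbf 1\{i=j\},
\]
where all $\xi$ are independent standard normal variables. At position $t$, the predictor $\pi_i$ gives the $P_0$-conditional law of $x_t$ given $y_{t,i}$.

Let $I(s)$ be the mutual information between $x_t$ and $sx_t+\xi_t$. For $s>0$, its derivative is $s$ times the minimal mean square error of estimating $x_t$ \cite{GSV}, so it is positive and continuous. Put $I_0=I(1/\sigma)$ and $I_1=I((1+\kappa)/\sigma)$. Both arguments lie in $[1/\sqrt2,2]$. Hence there is an absolute constant $c\in(0,1]$ with
\[
I_0\ge c,\qquad I_1-I_0\ge c\kappa .
\]
The divergence between the laws of $(x_t,y_{t,j})$ under $P_j$ and $P_0$ is $\kappa^2/(2\sigma^2)$. It bounds the mean divergence between the conditional laws of $x_t$, so
\begin{equation}\label{best}
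\E_j\ell_{t,j}\le\ln2-I_1+\kappa^2/2 .
\end{equation}

A call is \emph{first} if no earlier call concerned its position, and \emph{repeated} otherwise. The \emph{transcript} consists of $x$, the value $y_{t,i}$ for each first call, and the pair $(z_t,y_{t,i})$ for each repeated call. Let $F$ be the number of first calls, $F_j$ the number of those addressed to $\pi_j$, and $F'$ the number of repeated calls. Then
\begin{equation}\label{budget}
F'\le\delta n+(n-F).
\end{equation}

\emph{The value of a call.} Let $Q_j$ be the law under which the table $(z,y)$ has its $P_j$-distribution but is independent of the uniform file $x$. The Kraft inequality gives $\E_{Q_j}e^{-L}\le2^{-n}$. Since $L$ is a function of the transcript, the variational inequality for divergence gives
\[
\E_jL\ge n\ln2-\KL(P_j\|Q_j),
\]
where the divergence is between the laws of the transcript. We expand it by the chain rule.

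A first call contributes $I_1$ if it is addressed to $\pi_j$, and $I_0$ otherwise. By symmetry, this is so for either value of $x_t$.

For a repeated call, the conditional law of the answer under $Q_j$ is a mixture of its two conditional $P_j$-laws for the letters $+1$ and $-1$. By convexity, the call contributes at most the divergence between these two laws. Suppose the first call at $t$ was to $\pi_i$. Given $x_t$ and $y_{t,i}$, the variable $z_t$ is normal with
\begin{equation}\label{cond}
\text{mean }\ \frac{y_{t,i}+(d^2-\kappa\mathbf 1\{i=j\})x_t}{\sigma^2}
\quad\text{and variance }\ \frac{d^2}{\sigma^2}.
\end{equation}
So revealing $z_t$ contributes at most $2d^2$. Given $z_t$, a new entry of the row contributes at most $2\kappa^2/d^2\le2d^2$. Therefore
\[
\KL(P_j\|Q_j)\le\E_j\big(I_1F_j+I_0(F-F_j)+4d^2F'\big).
\]
If $d^2\le c/8$, then (\ref{best}) and (\ref{budget}) give
\begin{equation}\label{rj}
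R_j\ge\E_j\Big(c\kappa(n-F_j)+\frac c2(n-F)\Big)-4d^2\delta n-\frac{\kappa^2n}2 .
\end{equation}

\emph{The best predictor cannot be identified.} The events
\[
B_j=\{F_j>n/2,\ F'\le(\delta+\kappa)n\}
\]
are disjoint. The expression under the expectation in (\ref{rj}) is nonnegative, and by (\ref{budget}) it is at least $c\kappa n/2$ outside $B_j$.

Stop the transcript just before the number of repeated calls would exceed $(\delta+\kappa)n$. The stopped transcript determines every $B_j$. Expand $\sum_j\KL(P_0\|P_j)$ for it by the chain rule. A first call affects one $j$ and contributes at most $\kappa^2/2$. In a repeated call, $z_t$ and the new entry each affect at most one $j$. Each contributes at most $\kappa^2/(2d^2)$; for $z_t$ this follows from (\ref{cond}). Since $\kappa\le d^2$,
\begin{equation}\label{kl}
\sum_j\KL(P_0\|P_j)\le\frac{n\kappa^2}2+\frac{(\delta+\kappa)n\kappa^2}{d^2}
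\le n\kappa^2\Big(\frac32+\frac\delta{d^2}\Big).
\end{equation}

\emph{The parameters.} Put $\delta_0=c/128$. For $\delta\le\delta_0$ put
\[
\kappa=\frac c{2^{11}}\min\Big\{\sqrt{\frac mn},\ \frac m{n\delta^2}\Big\},\qquad
d^2=\min\Big\{\frac c8,\ \frac{c\kappa}{128\delta}\Big\}.
\]
Then $\kappa\le d^2$, and (\ref{kl}) is at most $2n\kappa^2+128n\kappa\delta^2/c\le m/8$. By (\ref{pin}) and (\ref{rj}),
\[
\frac1m\sum_jR_j\ge\frac{c\kappa n}8-\frac{c\kappa n}{32}-\frac{c\kappa n}{32}
=\frac{c^2}{2^{15}}\min\Big\{\sqrt{mn},\ \frac m{\delta^2}\Big\}.
\]
This completes the proof of Theorem 2. \hfill$\square$

\subsection*{Proof of the lower bound in Theorem 1}

The bound just proved holds for predictors. It settles the case $\delta\le(m/n)^{1/4}$, and gives order $m/\delta^2$ otherwise. It remains to prove a bound of order $(m/\delta)\ln(n/m)$ for $(m/n)^{1/4}<\delta\le\delta_0$. Put
\[
\theta=64\delta\le\frac12,\qquad \rho=\frac m{64n\theta^2}\le64^{-3}\sqrt{\frac mn},\qquad \rho'=(1-\theta)\rho .
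\]
Under $P_j$, independently for all $t$ and $i$, let $y_{t,i}=-x_t$ with probability $\rho$ if $i\ne j$, and with probability $\rho'$ if $i=j$. Otherwise let $y_{t,i}=x_t$. The predictor $\pi_i$ gives probability $1-\rho'$ to the letter $y_{t,i}$ and $\rho'$ to $-y_{t,i}$. Thus $\E_j\ell_{t,j}=\mathcal H(\rho')$, where $\mathcal H$ is the binary entropy.

For each $t$, count the entries of row $t$ that are revealed before $q_t$ is announced. Let $N_0$, $N_1$ and $N_2$ be the numbers of positions with no such entry, exactly one, and at least two. Let $S_j$ be the number of positions where the only such entry is $y_{t,j}$. From $N_1+2N_2\le(1+\delta)n$ we get $N_1\ge(1-\delta)n-2N_0$.

The expected loss at a letter is at least its conditional entropy given what has been seen. Since $\ln2\ge2\mathcal H(\rho)$,
\begin{align*}
\E_jL&\ge\E_j\big(N_0\ln2+(N_1-S_j)\mathcal H(\rho)+S_j\mathcal H(\rho')\big)\\
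&\ge(1-\delta)n\mathcal H(\rho)-\big(\mathcal H(\rho)-\mathcal H(\rho')\big)\E_jS_j .
\end{align*}
Therefore
\[
R_j\ge\big(\mathcal H(\rho)-\mathcal H(\rho')\big)\,\E_j(n-S_j)-\delta n\mathcal H(\rho).
\]

Take as the observation the file together with all answers. A call to $\pi_j$ contributes at most $(\theta\rho)^2/(\rho'(1-\rho'))\le4\theta^2\rho$ to $\KL(P_0\|P_j)$, and other calls contribute nothing. There are at most $2n$ calls, so $\sum_j\KL(P_0\|P_j)\le8n\theta^2\rho=m/8$. By (\ref{pin}) with $B_j=\{S_j>n/2\}$, the average of $\E_j(n-S_j)$ over $j$ is at least $n/8$.

Finally, $\mathcal H(\rho)-\mathcal H(\rho')\ge\frac12\theta\rho\ln(1/\rho)$ by concavity, and $\mathcal H(\rho)\le2\rho\ln(1/\rho)$. Hence
\[
\frac1m\sum_jR_j\ge\Big(\frac\theta{16}-2\delta\Big)n\rho\ln\frac1\rho
=2\delta n\rho\ln\frac1\rho\ge64^{-3}\,\frac m\delta\ln\frac nm .
\]
The larger of the two lower bounds is at least half their sum. This completes the proof of Theorem 1. \hfill$\square$

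\end{document}
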